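# A Short Proof of the Large-System Limit of mBlock-StOMP With CFAR and Other Noncritical Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** The mBlock-StOMP algorithm of Huang and Zhou recovers a block sparse signal by repeated thresholding, least-squares fitting and pruning. Their main theorem concerns a uniform spherical matrix, noiseless measurements of a signal with $\pm1$ nonzero entries, and a fixed number of stages. It says that the normalized state of the algorithm has a deterministic limit when the dimensions grow proportionally. We give a short, self-contained proof. The Gram matrix is replaced by one bounded operator on a space of random variables, and a calculation with this operator shows that each new fit contains fresh Gaussian noise. For the false-alarm-control (CFAR) thresholds of Huang and Zhou, the theorem follows with no further condition. If the algorithm is stopped when its least-squares matrix is singular, it follows for all fixed positive thresholds except at most one critical value per stage. An example shows that the theorem can fail at a critical value.

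**Key words** Block sparsity, greedy algorithm, large-system limit, state evolution

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from the measurements

$$y=\Phi x,\qquad \Phi\in\mathbb R^{n\times N},\quad n<N. \tag{1}$$

In the block sparse problem, $N=Md$, the vector $x$ is divided into blocks $x[1],\dots,x[M]\in\mathbb R^d$, and only $k$ blocks are nonzero. Convex methods find $x$ by minimizing a norm. Greedy methods build its support in stages.

Stagewise orthogonal matching pursuit (StOMP) is a greedy method due to Donoho, Tsaig, Drori and Starck [1], who also introduced its large-system analysis. A block version was given in [2], and a pruning step in [3]. Huang and Zhou [4] combined the two in mBlock-StOMP. Their main result, [4, Theorem 1], is that five normalized quantities describing each stage converge to constants.

The difficulty is that every stage reuses the same matrix. The argument in [4] follows the law of the remaining columns conditioned on all earlier selections. Pruning complicates this law, because a column can enter a least-squares fit and then return to the pool.

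Other algorithms that reuse a Gaussian matrix have been analyzed by the conditioning method of [5], [6], and by couplings built from adaptive orthogonalization [7], [8]. Limits of random matrices are represented by operators on Hilbert space in [9], [10]. State evolutions are also known for repeated smooth, strongly convex-concave saddle problems [11] and for iterated linear programs [12]. We borrow ideas from [5]–[10], but use no theorem from these works.

This paper makes three contributions.

1) It proves [4, Theorem 1] from four short lemmas and one induction. The proof covers the CFAR thresholds of [4] and, with a stopping rule for singular fits, all other noncritical fixed thresholds.

2) It deduces that the false alarm and true discovery rates converge, rather than assuming this inside the induction. It also shows that the chi-square formula of [4, Theorem 2] fails at the second stage.

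3) It shows by an example that critical thresholds cannot be included in general.

Section 2 recalls the algorithm. Section 3 states the results and compares the proofs, and Section 4 concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean length of a vector and for the size of a finite set. The symbol $\|\cdot\|$ denotes an operator norm, or the norm of an inner product defined below. The chi-square law with $d$ degrees of freedom is $\chi^2_d$, and $\chi^2_{d,\lambda}$ has noncentrality $\lambda$. Limits of random quantities are in probability as $n\to\infty$. "With high probability" means with probability tending to one.

## 2 Review of mBlock-StOMP

All index sets are sets of blocks. For such a set $I$, let $\hat x_I\in\mathbb R^N$ minimize $|y-\Phi u|$ over the vectors $u$ supported on $I$. Fix a number of stages $S$ and thresholds $t_1,\dots,t_S>0$. Table I restates [4, Table II]. As in the state vector of [4], $r_s$ is the residual entering stage $s$.

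**TABLE I. Stage $s$ of mBlock-StOMP, starting from $I_0=\varnothing$**

1. *Filter.* Put $r_s=y-\Phi\hat x_{I_{s-1}}$, $\sigma_s^2=|r_s|^2/n$ and $z_s=\Phi^Tr_s$.
2. *Threshold.* The candidates are $\tilde J_s=\{j:|z_s[j]|^2>t_s\sigma_s^2\}$. Put $\tilde I_s=I_{s-1}\cup\tilde J_s$.
3. *Estimate.* Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of the entries of $z_s$ in the candidate blocks. Let $\hat\beta_s$ be the probability that $\chi^2_{d,\,d\hat\mu^2/\hat\sigma^2}$ exceeds $t_s\sigma_s^2/\hat\sigma^2$.
4. *Prune.* Let $J_s$ consist of the $\lfloor\hat\beta_s|\tilde J_s|\rfloor$ candidates $j$ with the largest values of $|\hat x_{\tilde I_s}[j]|$.
5. *Update.* Put $I_s=I_{s-1}\cup J_s$.

The algorithm stops early if no block is selected or the residual is below a fixed tolerance. Its state is then frozen.

If $d|\tilde I_s|>n$, the matrix inverse that [4] uses for pruning does not exist. We count this as an early stop too. For the CFAR thresholds we prove that, with high probability, it does not happen.

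## 3 Theoretical Analysis of mBlock-StOMP

We use the problem suite of [4]. The columns of $\Phi$ are independent and uniform on the unit sphere. Independently of $\Phi$, the block support $T$ of $x$ is a uniformly chosen set of $k$ blocks, filled with independent random signs. The numbers $d$ and $S$ are fixed, and

$$k/n\to\rho\in(0,1),\qquad n/N\to\delta\in(0,1).$$

Put $k_s=|T\setminus I_{s-1}|$, $n_s=n-d|I_{s-1}|$ and $N_s=N-d|I_{s-1}|$. The state before stage $s$ is

$$g_s=\left(\frac{k_s}{n},\ \frac{n_s}{n},\ \frac{N_s}{n},\ \frac{|r_s|^2}{n},\ \frac{|r_s|^2}{k_sd}\right).$$

Let $a_s=\Pr\{\chi_d^2>t_s\}$, and consider the condition

$$d\rho<1,\qquad a_1+\dots+a_S\le\frac{\delta(1-d\rho)}{1-d\delta\rho}. \tag{2}$$

The CFAR thresholds of [4, Section 4.1] are those for which all $a_s$ are equal and their sum attains this bound.

### 3.1 Main Results

The following theorems are proved in Appendices A, B and C, respectively.

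**Theorem 1 (large-system limits).**

1) Suppose that (2) holds. With high probability all $S$ stages are completed, and there are positive constants, depending only on $\rho,\delta,d$ and the thresholds, such that

$$g_s\to\bar g_s=(\bar\rho_s,\bar d_s,\bar\nu_s,\bar\sigma_s^2,\bar\mu_s),\qquad s=1,\dots,S+1. \tag{3}$$

2) Let the thresholds be arbitrary. The ratio $d|\tilde I_s|/n$ tends to a constant $\gamma_s$ for $s=1$, and for every $s\le S$ with $\gamma_1,\dots,\gamma_{s-1}<1$. If none of these constants equals $1$, then (3) holds. Given the earlier thresholds, at most one value of $t_s$ gives $\gamma_s=1$. We call that value *critical*.

Let $j$ be a uniformly chosen block. The *null case* at stage $s$ is $j\in T^c\setminus I_{s-1}$, and the *non-null case* is $j\in T\setminus I_{s-1}$. The false alarm rate $\alpha_s$ and the true discovery rate $\beta_s$ are the conditional probabilities of $j\in\tilde J_s$ in these two cases.

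**Theorem 2 (false alarm and true discovery rates).** Suppose that $d\rho\delta<1$, $s\le S$, and $\gamma_l<1$ for all $l<s$. Then $\alpha_s$, $\beta_s$ and the null and non-null laws of $|z_s[j]|^2$ converge. For $s=1$, the limiting laws are $\bar\sigma_1^2\chi_d^2$ and $\bar\sigma_1^2\chi^2_{d,1/\rho}$. For $s=2$, the limiting null law gives $(w,\infty)$ mass $o(\Pr\{\bar\sigma_2^2\chi_d^2>w\})$ as $w\to\infty$.

Thus the second-stage null law is not the law $\bar\sigma_2^2\chi_d^2$ stated in [4, Theorem 2], with the null case read as in the definition of $\alpha_s$ there. We make no claim about the formula in [4, Theorem 3] for $s\ge2$.

**Theorem 3 (a critical threshold).** Let $d=1$, $k=\lfloor\rho n\rfloor$ and $N=\lfloor n/\delta\rfloor$. A critical value of $t_1$ exists. For this value, $\Pr\{|\tilde I_1|>n\}$ is bounded away from $0$ and $1$ for large $n$, and $g_2$ has no constant limit.

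Without our stopping rule, $g_2$ in this example is undefined with probability bounded away from zero. So [4, Theorem 1] needs an exception if it is read as a statement about every threshold.

### 3.2 Comparison With the Earlier Proof

The proof in [4] is a simultaneous induction over three theorems. At each stage it needs the null and non-null conditional laws, asymptotic decorrelation of the selection indicators, and a recursion for the residual energy. The decorrelation lemma is stated without proof, and the non-null law is referred to earlier work.

The proof below needs none of these steps. Lemmas 1–3 do not involve the selection rule. They show that multiplication by $\Phi^T\Phi$ and least-squares fitting pass to a limit space. Lemma 4 shows that each new fit contains fresh Gaussian noise. This one fact rules out ties in thresholding and pruning, and keeps the denominators $\sigma_s$ and $k_s/n$ away from zero.

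Appendix A is the entire proof. Beyond textbook probability and linear analysis, it uses only the usual norm bound for a Gaussian matrix.

## 4 Conclusions

For CFAR and other noncritical fixed thresholds, the large-system limit of mBlock-StOMP is obtained by running the same algorithm on one bounded operator. The matrix is never conditioned on a selection event.

Like the theorem in [4], our result concerns noiseless data and a fixed number of stages. It gives no rate of convergence, and it does not treat the data-dependent false-discovery thresholds used in some experiments of [4].

## Appendix

### A. Proof of Theorem 1

Obtain $\Phi$ by normalizing the columns of a matrix $A$ with independent $\mathcal N(0,1/n)$ entries. With high probability $\|A\|\le L:=2+\delta^{-1/2}$ [13, Theorem II.13]. The column lengths of $A$ tend to $1$ uniformly, by the chi-square tail bound. Hence

$$\|\Phi-A\|\to0,\qquad \|\Phi^T\Phi-A^TA\|\to0. \tag{4}$$

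We begin with a standard net argument, of the kind used in [14].

**Lemma 1.** For each $\gamma\in(0,1)$ there is $c>0$ such that, with high probability, $|\Phi u|\ge c|u|$ for all $u$ with at most $\gamma n$ nonzero entries.

*Proof.* For $0<\eta<1$, the unit vectors with this sparsity have an $\eta$-net of at most $2^N(3/\eta)^{\gamma n}$ unit vectors. If $\|A\|\le L$ and one of the sparse unit vectors has $|Au|\le\eta$, then some net point $v$ has $|Av|\le(L+1)\eta$. For a fixed unit vector $v$, Markov's inequality gives

$$\Pr\{|Av|\le\theta\}\le e^{n/2}\,\mathbb E e^{-\chi_n^2/(2\theta^2)}\le(\sqrt e\,\theta)^n.$$

The union bound $2^N(3/\eta)^{\gamma n}(\sqrt e(L+1)\eta)^n$ tends to zero for small $\eta$, since $\gamma<1$. Now use (4). ∎

**The limit space.** A *label* is a sequence $\xi=(X,G_1,G_2,\dots)$ of independent random vectors in $\mathbb R^d$. The $G_i$ are standard Gaussian. The vector $X$ is uniform on $\{\pm1\}^d$ with probability $d\rho\delta$, and is zero otherwise. Put $\Theta=\{X\ne0\}$. Relations between functions or events of a label are understood up to null sets.

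Let $\mathcal H$ be the space of square-integrable $\mathbb R^d$-valued functions of $\xi$. For $F,F'\in\mathcal H$, vectors $u,u'\in\mathbb R^N$ and an event $E$, define

$$\langle F,F'\rangle=\frac{\mathbb E[F^TF']}{d\delta},\qquad \langle u,u'\rangle=\frac{u^Tu'}{n},\qquad \gamma(E)=\frac{\Pr(E)}{\delta}.$$

Give the $M$ blocks independent labels $\xi_1,\dots,\xi_M$. Let $F^\sharp\in\mathbb R^N$ have blocks $F(\xi_j)$, and let $E^\sharp=\{j:\xi_j\in E\}$. For a random vector $u$ and a random set $I$, write

$$u\simeq F\ \text{ if }\ \|u-F^\sharp\|\to0,\qquad I\simeq E\ \text{ if }\ |I\triangle E^\sharp|/n\to0.$$

This relation respects Boolean operations and linear combinations with convergent coefficients. If $u\simeq F$, $u'\simeq F'$ and $I\simeq E$, then:

- **(a)** $\langle u,u'\rangle\to\langle F,F'\rangle$ and $d|I|/n\to\gamma(E)$.
- **(b)** $1_Iu\simeq1_EF$.
- **(c)** If $\tau_n\to\tau$ and $\Pr\{|F|=\tau\}=0$, then $\{j:|u[j]|>\tau_n\}\simeq\{|F|>\tau\}$.

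Rule (a) is the law of large numbers. Rule (b) is clear for bounded $F$ and follows in general by truncation. For (c), suppose $|\tau_n-\tau|\le\eta$. A misclassified block has either $|u[j]-F(\xi_j)|>\eta$, or $|F(\xi_j)|$ within $2\eta$ of $\tau$. The first kind has vanishing frequency. The limiting frequency of the second kind tends to zero with $\eta$.

Choose an orthonormal basis $V_1,V_2,\dots$ of $\mathcal H$ in which $V_i$ depends only on $X,G_1,\dots,G_{i-1}$. To construct it, let $\mathcal H_m$ consist of the functions of $X,G_1,\dots,G_m$. Take orthonormal bases of $\mathcal H_0,\ \mathcal H_1\ominus\mathcal H_0,\ \mathcal H_2\ominus\mathcal H_1,\dots$. List their union so that the first vector of each basis precedes all vectors of later bases.

Define operators on $\mathcal H$ by

$$\Gamma V_i=G_i,\qquad \mathcal W=(1+\Gamma)(1+\Gamma^*).$$

They are bounded, since the $G_i$ are orthogonal and have equal norms. The vectors $\Gamma F$, $F\in\mathcal H$, form a centered Gaussian family independent of $X$, with

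$$\mathbb E\big[(\Gamma F)(\Gamma F')^T\big]=\langle F,F'\rangle\,\mathrm{Id}. \tag{5}$$

The next lemma is Bartlett's decomposition [15] in an adaptively chosen basis, in the spirit of [7], [8]. The vector $u$ in it may depend on $\Phi$ in any way.

**Lemma 2.** The pair $(x,\Phi^T\Phi)$ can be coupled with the labels so that $x\simeq X$, and so that $u\simeq F$ implies $\Phi^T\Phi u\simeq\mathcal WF$.

*Proof.* Starting from $X^\sharp$, erase uniformly chosen nonzero blocks, or fill uniformly chosen zero blocks with random signs, until exactly $k$ blocks are nonzero. The resulting $x$ has the required law, and $x\simeq X$.

Orthonormalize $V_1^\sharp,\dots,V_n^\sharp$ in order for $\langle\cdot,\cdot\rangle$, obtaining $v_1,\dots,v_n$. If a vector lies in the span already built, use instead the first coordinate vector outside that span. Let $P_i$ project onto the orthogonal complement of $v_1,\dots,v_i$. Take further independent variables $\kappa_i\ge0$ with $\kappa_i^2\sim\chi^2_{n-i+1}$, and put

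$$h_i=\frac{\kappa_i}{\sqrt n}\,v_i+P_iG_i^\sharp,\qquad W=\frac1n\sum_{i=1}^nh_ih_i^T.$$

We first identify the law of $W$. Let $Y$ have $m$ independent $\mathcal N(0,P)$ rows, where $P$ is an orthogonal projector. Let $e$ be in the range of $P$, with $|e|=1$. Then $Ye$ and $Y(P-ee^T)$ are independent. Apply on the left an orthogonal matrix, depending only on $Ye$, that sends $Ye$ to the positive first axis. This preserves $Y^TY$, and leaves $Y(P-ee^T)$ with the same law and independent of $Ye$. Therefore

$$Y^TY\overset{\rm law}{=}hh^T+Y'^TY',\qquad h=\kappa e+(P-ee^T)\zeta.$$

Here $\kappa^2\sim\chi_m^2$, the vector $\zeta$ is standard Gaussian, $Y'$ has $m-1$ independent $\mathcal N(0,P-ee^T)$ rows, and the three are independent.

Condition on $x$, $X^\sharp$ and $(\kappa_l,G_l^\sharp)_{l<i}$, which determine $v_1,\dots,v_i$. Downward induction on $i$, with $e=v_i/\sqrt n$, shows that $\sum_{l\ge i}h_lh_l^T$ has the conditional law of $Y^TY$ with $m=n-i+1$ and $P=P_{i-1}$. For $i=1$, this says that $W$ is independent of $x$ and distributed as $A^TA$. Since $A^TA$ determines $\Phi^T\Phi$, we may take $A^TA=W$.

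For fixed $i$, rule (a) gives $v_i\simeq V_i$. Also $\kappa_i/\sqrt n\to1$, and $\langle G_i,V_l\rangle=0$ for $l\le i$ by independence. Thus $h_i\simeq V_i+G_i$. For $i>m$ we have $h_i\perp v_m$ and $V_i+G_i\perp V_m$. Hence

$$Wv_m=\sum_{i\le m}\langle h_i,v_m\rangle h_i\ \simeq\ \sum_{i\le m}\langle V_i+G_i,V_m\rangle(V_i+G_i)=\mathcal WV_m.$$

Finally let $u\simeq F$, and let $F'$ be a finite linear combination of the $V_m$. With high probability,

$$\|Wu-(\mathcal WF)^\sharp\|\le(L^2+\|\mathcal W\|)\,\|F-F'\|+o_P(1).$$

Let $F'$ tend to $F$, and use (4). ∎

The selected sets and the states depend only on $x$ and $\Phi^T\Phi$, so we work in this coupling.

**Lemma 3.** If $\gamma(E)<1$, there is a unique $U\in\mathcal H$ vanishing off $E$ such that $Z=\mathcal W(X-U)$ vanishes on $E$. Put

$$F=X-U,\qquad R=(1+\Gamma^*)F,\qquad\text{so that}\quad Z=R+\Gamma R.$$

If $I\simeq E$ and $r=y-\Phi\hat x_I$, then $\hat x_I\simeq U$, $\Phi^Tr\simeq Z$ and $|r|^2/n\to\|R\|^2$.

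*Proof.* Take $c$ from Lemma 1 for some $\gamma\in(\gamma(E),1)$. If $H\in\mathcal H$ vanishes off $E$, apply that lemma to $H^\sharp$ and pass to the limit. This gives $\langle H,\mathcal WH\rangle\ge c^2\|H\|^2$. So the self-adjoint operator $1_E\mathcal W1_E$ is invertible on $1_E\mathcal H$, and $U$ exists and is unique.

Put $u=1_IU^\sharp\simeq U$. The normal equations give

$$1_I\Phi^T\Phi(\hat x_I-u)=1_I\Phi^T\Phi(x-u)\simeq1_EZ=0.$$

Since $\hat x_I-u$ is supported on $I$, Lemma 1 gives $\hat x_I\simeq U$. Then $\Phi^Tr\simeq Z$, and $|r|^2/n=\langle x-\hat x_I,\Phi^Tr\rangle\to\langle F,Z\rangle=\|R\|^2$. ∎

Consider a list of events $E_1,\dots,E_m$ with $\gamma(E_i)<1$. Let $U_i,F_i,R_i,Z_i$ be given by Lemma 3 for $E_i$, and put

$$\mathcal F_i=\sigma(X,\Gamma F_1,\dots,\Gamma F_i).$$

Call the list *admissible* if its events are distinct, none contains $\Theta$, and $E_i\in\mathcal F_{i-1}$ for every $i$. The variable $D_m$ below is the least-squares analogue of the debiased estimator of [16].

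**Lemma 4.** For an admissible list, the conditional law of

$$D_m=U_m+\frac{Z_m}{1-\gamma(E_m)}$$

given $\mathcal F_{m-1}$ is a nondegenerate Gaussian law on $\mathbb R^d$. Moreover, $U_m$ and $Z_m$ are $\mathcal F_m$-measurable, and $R_m$ is a nonzero element of $\operatorname{span}(F_1,\dots,F_m)$.

*Proof.* Use induction on $m$. Drop the index $m$, and write $\gamma=\gamma(E)$. Call a function *old* if it is $\mathcal F_{m-1}$-measurable. Let $\mathcal L=\operatorname{span}(F_1,\dots,F_{m-1})$, which is $\{0\}$ for $m=1$. All elements of $\mathcal L$ and $\Gamma\mathcal L$ are old. Let $\Pi$ project onto $\mathcal L^\perp$, and put

$$Q=\Pi F,\qquad K=\Pi\Gamma^*1_E.$$

By (5), the Gaussian family $\Gamma\Pi H$, $H\in\mathcal H$, is independent of $\mathcal F_{m-1}$. Hence $\Pi\Gamma^*$ annihilates old functions. Since $E$ is old, it also follows that $\langle1_E\Gamma H',\Gamma\Pi H\rangle=\gamma\langle\Pi H',H\rangle$ for all $H,H'$. Consequently

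$$K=K\Pi,\qquad K\Gamma=\gamma\Pi,\qquad KK^*=\gamma\Pi.$$

In particular $\|K\|\le\sqrt\gamma<1$, so $1+K$ is invertible.

The function $1_{E^c}F=1_{E^c}X$ is old, so $\Pi R=Q+KF=(1+K)Q$. Since $Z$ vanishes on $E$,

$$0=KZ=K(R+\Gamma R)=(K+\gamma)\Pi R=(1+K)(K+\gamma)Q.$$

Thus $KQ=-\gamma Q$ and $\Pi R=(1-\gamma)Q$. In other words, $R-(1-\gamma)F\in\mathcal L$. Applying $1+\Gamma$ gives $Z=(1-\gamma)(F+\Gamma Q)+\text{old}$, and so

$$D=\Gamma Q+\text{old}.$$

Since $U=1_ED$ and $Z=(1-\gamma)1_{E^c}D$, every assertion follows once we know that $Q\ne0$.

Suppose $Q=0$, so that $F=\sum_{i<m}c_iF_i$. We have $F\ne0$, because $F=X$ off $E$ and $\Theta\not\subset E$. Let $i$ be the last index with $c_i\ne0$. Then $U-c_iU_i$ and $Z-c_iZ_i$ are $\mathcal F_{i-1}$-measurable. By the induction hypothesis for $D_i$, almost surely $U\ne0$ on $E_i$ and $Z\ne0$ off $E_i$. The first fact gives $E_i\subset E$, and the second gives $E\subset E_i$. This contradicts distinctness. ∎

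**Proof of part 2.** We carry the following statement from stage to stage.

> With high probability there is no early stop before stage $s$. There is an admissible list $B_0,\tilde B_1,B_1,\dots,\tilde B_{s-1},B_{s-1}$ with $B_0\subset\dots\subset B_{s-1}$ and $I_{s-1}\simeq B_{s-1}$. None of $\Theta,\tilde B_1,\dots,\tilde B_{s-1}$ is contained in $B_{s-1}$.

It holds for $s=1$ with $B_0=\varnothing$. Assume it for $s$, and let $Z^{(s)},R^{(s)}$ be given by Lemma 3 for $B_{s-1}$.

*The state.* Lemma 3 gives $z_s\simeq Z^{(s)}$. Since $T\simeq\Theta$, that lemma and rule (a) give $g_s\to\bar g_s$, where

$$\bar\rho_s=\frac{\gamma(\Theta\setminus B_{s-1})}{d},\qquad \bar d_s=1-\gamma(B_{s-1}),\qquad \bar\nu_s=\frac1\delta-\gamma(B_{s-1}),$$

$$\bar\sigma_s=\|R^{(s)}\|,\qquad \bar\mu_s=\frac{\bar\sigma_s^2}{d\bar\rho_s}.$$

Here $\bar\rho_s>0$ by hypothesis, and $\bar\sigma_s>0$ by Lemma 4. If $s=S+1$, we are done.

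*Thresholding.* Put $C_s=\{|Z^{(s)}|^2>t_s\bar\sigma_s^2\}$ and $\tilde B_s=B_{s-1}\cup C_s$. The variable $Z^{(s)}$ vanishes on $B_{s-1}$. Off $B_{s-1}$, Lemma 4 shows that it has an everywhere positive density, conditionally on $X$ and all events in the list. Rule (c) gives $\tilde J_s\simeq C_s$. Thus $\gamma_s=\gamma(\tilde B_s)$, which is strictly decreasing in $t_s$. The positive density also gives $\Pr(C_s)>0$, and

$$E\not\subset B_{s-1}\ \Longrightarrow\ E\not\subset\tilde B_s\qquad\text{for }E\in\{\Theta,\Theta^c,\tilde B_1,\dots,\tilde B_{s-1}\}. \tag{6}$$

*Estimation.* By (a) and (b), $\hat\mu$ and $\hat\sigma^2$ converge. The limiting variance is positive, because $Z^{(s)}$ has a density on $C_s$. By continuity, $\hat\beta_s\to b_s$ for some $b_s\in(0,1)$.

*Pruning.* If $\gamma_s>1$, the algorithm stops with high probability. All later states then equal $g_s$, and (3) is proved.

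Suppose $\gamma_s<1$. The event $\tilde B_s$ strictly contains $B_{s-1}$. By (6), it contains none of $\Theta,\tilde B_1,\dots,\tilde B_{s-1}$. Lemma 4 gives the required measurability, so appending $\tilde B_s$ keeps the list admissible. Let $\tilde U$ be its fit from Lemma 3. Then $\hat x_{\tilde I_s}\simeq\tilde U$, and $\tilde U$ has a density on $\tilde B_s$ by Lemma 4. Choose $\tau_s>0$ so that

$$C_s'=C_s\cap\{|\tilde U|>\tau_s\}\quad\text{has probability}\quad b_s\Pr(C_s).$$

By (c), $\{j\in\tilde J_s:|\hat x_{\tilde I_s}[j]|>\tau_s\}\simeq C_s'$. This set and $J_s$ are initial segments of the same ranking, and their sizes differ by $o_P(n)$. Therefore $J_s\simeq C_s'$.

*Update.* Put $B_s=B_{s-1}\cup C_s'$, so that $I_s\simeq B_s$. Since $0<b_s<1$,

$$B_{s-1}\subsetneq B_s\subsetneq\tilde B_s.$$

Thus $B_s$ contains none of $\Theta,\tilde B_1,\dots,\tilde B_s$, and appending it keeps the list admissible. Both $|J_s|/n$ and $|r_{s+1}|^2/n$ have positive limits, so with high probability no stopping rule applies. This completes the induction.

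**Proof of part 1.** It suffices to show inductively that (2) forces $\gamma_s<1$. Let $l\le s$. Outside $\Theta\cup\tilde B_1\cup\dots\cup\tilde B_{l-1}$, every $F_i$ belonging to the list up to $B_{l-1}$ vanishes. By Lemma 4, $R^{(l)}$ vanishes there too, and so $Z^{(l)}=\Gamma R^{(l)}$ there. Considering the first stage at which a label becomes a candidate, we obtain

$$\tilde B_s\setminus\Theta\ \subset\ \bigcup_{l\le s}\{|\Gamma R^{(l)}|^2>t_l\bar\sigma_l^2\}.$$

By (5), the $l$th event on the right has probability $a_l$, and it is independent of $\Theta$. Also $\Theta\not\subset\tilde B_s$, by (6). Hence

$$\Pr(\tilde B_s)<d\rho\delta+(1-d\rho\delta)\sum_{l\le s}a_l\le\delta.$$

This says that $\gamma_s<1$. ∎

*Remark.* Step 3 enters the proof only through $\hat\beta_s\to b_s\in(0,1)$. The proof is unchanged if the Gaussian model in that step is fitted to absolute values, or if Step 4 rounds upward.

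### B. Proof of Theorem 2

If $I\simeq E$, then $\Pr\{j\in I\}=\mathbb E|I|/M\to\Pr(E)$. Repeated use of (6) shows that $\Theta^c\setminus B_{s-1}$ and $\Theta\setminus B_{s-1}$ have positive probability. By (c), the null and non-null laws tend to the laws of $|Z^{(s)}|^2$ conditioned on these two events. Likewise,

$$\alpha_s\to\Pr(C_s\mid\Theta^c\setminus B_{s-1}),\qquad \beta_s\to\Pr(C_s\mid\Theta\setminus B_{s-1}).$$

Since $\Gamma^*X=0$, we have $Z^{(1)}=X+\Gamma X$ and $\bar\sigma_1^2=d\rho$. This gives the first-stage laws.

For $s=2$, use the list $(E_1,E_2,E_3)=(\varnothing,\tilde B_1,B_1)$. On the event $\Theta^c\setminus B_1$ we have $F_1=F_3=0$ and $|F_2|\le\tau_1$. By Lemma 4, each $R_i=Z_i-\Gamma R_i$ is bounded on this event. Moreover, $Z_1$ is bounded off $\tilde B_1$, and $Z_2=0$ on $\tilde B_1$. Therefore $\min(|\Gamma R_1|,|\Gamma R_2|)$ is bounded on $\Theta^c\setminus B_1$.

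If $E_i\subset E_l$, then $\langle R_i-R_l,R_l\rangle=\langle F_i-F_l,Z_l\rangle=0$. Hence

$$\langle R_1,R_3\rangle=\|R_3\|^2>0,\qquad \langle R_2,R_3\rangle=\|R_2\|^2>0.$$

For $i=1,2$, let $R_i'$ be the component of $R_3$ orthogonal to $R_i$. Then $\|R_i'\|<\|R_3\|=\bar\sigma_2$. On $\Theta^c\setminus B_1$ we have, for a constant $c$,

$$|Z_3|\le c+\max(|\Gamma R_1'|,|\Gamma R_2'|).$$

Both Gaussian vectors on the right have coordinate variance strictly below $\bar\sigma_2^2$. Since $Z_3=Z^{(2)}$, the tail estimate follows. ∎

### C. Proof of Theorem 3

Put $p=\Pr\{|\mathcal N(1,\rho)|^2>t_1\rho\}$. Then $\gamma_1=\rho p+(\delta^{-1}-\rho)a_1$, which decreases continuously from $1/\delta$ to $0$. Choose $t_1$ so that $\gamma_1=1$. Let $\phi_i$ be the columns of $\Phi$. By symmetry, we may assume $y=\phi_1+\dots+\phi_k$.

For $i\le k$ put $q_i=\phi_i^Ty$. We claim that, for every bounded deterministic sequence $\tau=\tau(n)$,

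$$\#\{i\le k:q_i\le\tau\}=k\Pr\{\mathcal N(1,\rho)\le\tau\}+O_P(\sqrt n). \tag{7}$$

Write the columns of $A$ as $\ell_i\phi_i$. The lengths $\ell_i$ are independent of each other and of $\Phi$. Put $y'=\sum_{i\le k}\ell_i\phi_i$ and $q_i'=\ell_i\phi_i^Ty'$. Given $y'$, the $q_i'$ have the joint law of

$$\frac{|y'|^2}{k}+\frac{|y'|}{\sqrt n}(\zeta_i-\bar\zeta),$$

where the $\zeta_i$ are independent standard normal variables with average $\bar\zeta$. We have $|y'|^2=k+O_P(\sqrt n)$ and $\bar\zeta=O_P(n^{-1/2})$. The empirical distribution function of the $\zeta_i$ has uniform error $O_P(n^{-1/2})$. Thus (7) holds for the $q_i'$.

Next, $q_i'-q_i=\sum_{l\le k}(\ell_i\ell_l-1)\phi_i^T\phi_l$. Independence and $\mathbb E(\ell_i-1)^2\le\mathbb E(\ell_i^2-1)^2=2/n$ give, for a constant $c$,

$$\mathbb E[(q_i'-q_i)^2\mid\Phi]\le\frac cn\Big(q_i^2+\sum_{l\le k}(\phi_i^T\phi_l)^2\Big)\le\frac cn\big(q_i^2+\|\Phi\|^2\big).$$

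With high probability $\|\Phi\|\le L+1$ and $|y|^2\ge k/2$. Given $y-\phi_i$, the variable $q_i=1+\phi_i^T(y-\phi_i)$ has density $O(\sqrt n/|y-\phi_i|)$. By Chebyshev's inequality, the probability that these two bounds hold and $\tau$ separates $q_i$ from $q_i'$ is at most a constant times

$$\frac1n+\int_{\mathbb R}\min\Big(1,\frac1{nu^2}\Big)\,du=O(n^{-1/2}).$$

Summing over $i$ proves (7).

The variable $|y|^2$ has mean $k$ and variance $2k(k-1)/n$. So the cutoff $\sqrt{t_1}\,\sigma_1$ equals $\sqrt{t_1\rho}+O_P(n^{-1/2})$. By (7) and monotonicity in $\tau$, the number of true candidates is $kp+O_P(\sqrt n)$.

By rotation invariance, the number of false candidates is binomial and independent of $\phi_1,\dots,\phi_k$. It has $N-k$ trials and success probability

$$\Pr\{\chi_1^2>t_1\chi^2_{n-1}/(n-t_1)\}=a_1+O(n^{-1/2}),$$

where the two chi-square variables are independent. Since $\gamma_1=1$, the difference $|\tilde I_1|-n$ is the sum of two independent terms. One is $O_P(\sqrt n)$, and the other is a centered binomial variable with variance of order $n$. By the central limit theorem, each sign has probability bounded away from zero.

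If $|\tilde I_1|>n$, then $n_2/n=1$. Otherwise $n_2/n=1-b_1+o_P(1)$, with $b_1>0$ as in Appendix A. Hence $g_2$ has no constant limit. ∎
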